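# The Optimal Noise Exponent for Unconstrained Online Linear Learning in $\ell_p$ with Undisclosed Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In user-specified local privacy, each provider perturbs a gradient with symmetric noise whose law is hidden from the learner. For gradients of norm at most one and noise level $\sigma\ge1$, Van der Hoeven (2019) obtains expected regret of order $\sigma\|u\|\sqrt T$, up to a logarithm. We determine how far the factor $\sigma$ can be improved, uniformly in the dimension, when the losses are linear and fixed in advance and gradients are measured in $\ell_p$, $2\le p<\infty$. The answer is $\sigma^\kappa$, where $\kappa=(p-k)(k+2-p)/(2p)$ and $k$ is the largest even integer not exceeding $p$. For $p=3$ this is $\sigma^{1/6}$. Given the horizon, one algorithm attains this exponent without knowing the noise level or the competitor norm. In polynomially large dimension, our upper and lower bounds on the minimax expected regret agree within a factor $O(\sqrt{\ln T})$.

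## 1 Introduction

A provider who decides how much noise to add to her data may want to keep that decision to herself. Van der Hoeven (2019) showed that unconstrained online learning remains possible in this situation if the noise is symmetric. When gradients have norm at most one and the noise has root mean square norm at most $\sigma\ge1$, his algorithm guarantees
$$\mathbb E[\mathcal R_T(u)]=\tilde O\big(1+\|u\|\,\sigma\sqrt T\big).\tag{1}$$
The factor $\sigma$ is necessary for general convex losses (Jun and Orabona, 2019). That lower bound does not cover linear losses. Indeed, Jun and Orabona observe that on fixed linear losses the noise averages out of Euclidean gradient descent. This observation relies on the update being linear, whereas (1) also holds in other geometries, including gradients in $\ell_p$ for every $2\le p<\infty$.

We find the correct power of $\sigma$ for fixed linear losses in all these $\ell_p$ geometries. Let $k$ be the largest even integer with $k\le p$, and put
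$$K=k+2,\qquad \kappa=\frac{(p-k)(K-p)}{2p}.$$
Let $\mathfrak R(T,d,\sigma)$ be the minimax expected regret against competitors in the dual unit ball. For $p>2$ not an even integer and $d\ge C(\sigma T^2)^p$, we prove
$$c\min\Big\{T,\ \sigma^\kappa\sqrt{T/\ln T}\Big\}\le \mathfrak R(T,d,\sigma)\le C\min\Big\{T,\ \sigma^\kappa\sqrt T\Big\}.\tag{2}$$
The constants depend only on $p$. The upper bound holds in every dimension and also for even $p$, where $\kappa=0$. The exponent never exceeds $3-2\sqrt2\approx0.172$.

**Contributions** The main result is the value of the exponent in (2). For the upper bound we stop a trigonometric potential at a random time and then switch to a polynomial potential. Symmetry keeps the bias caused by stopping proportional to the true gradient, however large the noise is. A reduction then recovers the adaptivity of (1) to $\sigma$ and $\|u\|$. For the lower bound we construct random gradients that have a large sum but cannot be predicted from their noisy past. Finally, we show that the factor $\sigma^\kappa$ disappears if the noise laws are disclosed and have all moments. All results concern expected regret on linear losses fixed in advance.

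**Related work** The competitor-adaptive bounds of Jun and Orabona (2019) and Van der Hoeven (2019) are linear in the noise level. So are later bounds for convex losses with heavy-tailed noise, such as those of Zhang and Cutkosky (2022) and Aggarwal (2026). We know of no earlier bound with a fractional noise exponent for this problem.

Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) use products of independent observations to remove noise of unknown law, but they need several noisy copies of each example. Our polynomial potential rests on an inequality of Gressman, Pierce, Roos and Yung (2022), related to the $p$-orthogonal sums of Pisier (2000). The case of even $p$ follows quickly from that inequality. The special role of even exponents is classical in polynomial approximation on $\ell_p$ (Kurzweil, 1954) and in norm estimation (Lepski, Nemirovski and Spokoiny, 1999). From the latter we borrow the idea of matching moments. The trigonometric potential is suggested by Fourier formulas for absolute moments (von Bahr, 1965).

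**Outline** Section 2 sets up the problem. Section 3 gives the algorithms and Section 4 the lower bound. Section 5 contains two examples and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

**Notation.** Throughout, $2\le p<\infty$, $1/p+1/q=1$, $T\ge2$ and $\sigma\ge1$. Positive constants $c,C$ depend only on $p$ and may change from line to line. We write $e_\ell$ for the elementary symmetric polynomial of degree $\ell$. We also write $S_t=\sum_{i\le t}g_i$ and $S=S_T$. The triangle inequality in $\ell_{p/2}$ gives, for any vectors $x_t$,
$$\sum_j\Big(\sum_t x_{t,j}^2\Big)^{p/2}\le\Big(\sum_t\|x_t\|_p^2\Big)^{p/2}.\tag{3}$$

### 2.1 Linear Losses with Undisclosed Noise

An *instance* consists of vectors $g_1,\dots,g_T\in\mathbb R^d$ with $\|g_t\|_p\le1$ and laws $\rho_1,\dots,\rho_T$, all fixed in advance. The noise vectors $\xi_t\sim\rho_t$ are independent and square integrable. They are symmetric, meaning that $\xi_t$ and $-\xi_t$ have the same law. The instance has *noise level at most $\sigma$* if $\sum_t\mathbb E\|\xi_t\|_p^2\le T\sigma^2$.

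In round $t$ the learner chooses $w_t\in\mathbb R^d$ and then observes $\tilde g_t=g_t+\xi_t$. It may randomise, and its predictions must be integrable. Its regret is $\mathcal R_T(u)=\sum_t\langle w_t-u,g_t\rangle$. The value $\mathfrak R(T,d,\sigma)$ is the infimum over learners of the supremum of $\mathbb E[\mathcal R_T(u)]$ over instances of noise level at most $\sigma$ and over $\|u\|_q\le1$.

### 2.2 Rewards and Multi-Affine Potentials

The *reward* is $W=-\sum_t\langle w_t,\tilde g_t\rangle$. Since $\xi_t$ is centred and independent of $w_t$,
$$\mathbb E[\mathcal R_T(u)]=-\langle u,S\rangle-\mathbb E[W]\le\|u\|_q\|S\|_p-\mathbb E[W].\tag{4}$$
A linear combination of strategies earns the same linear combination of their rewards.

Let $\Psi$ be affine in each of its scalar arguments, with $\Psi(0)=0$. Omitted arguments are set to zero. To *follow* $\Psi$ on observations $y_1,y_2,\dots$ is to predict $-\partial_t\Psi(y_1,\dots,y_{t-1})$ in round $t$. The reward after $t$ rounds is then $\Psi(y_1,\dots,y_t)$. For independent observations, its expectation is $\Psi$ evaluated at their means.

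**Lemma 1** (Gressman et al., 2022, Proposition 2). *If real numbers $x_1,\dots,x_n$ have sum $S$ and sum of squares $V$, then*
$$|k!\,e_k(x)-S^k|\le(k!-1)\,V\max\{|S|,\sqrt V\}^{k-2}.$$

Since $k$ is even, it follows that
$$k!\,e_k(x)\ge\tfrac12S^k-CV^{k/2}.\tag{5}$$

## 3 A One-Dimensional Stopped Potential Function

Stopping a strategy when its observations become large conditions the noise and so introduces bias. The next lemma bounds this bias. It is the only place where our algorithms use symmetry.

**Lemma 2.** *Let $y=g+\xi$, with $g\in\mathbb R$ and $\xi$ symmetric and integrable. Given $y$, let $B\in\{0,1\}$ equal $1$ with probability $y^2/(1+y^2)$, and put $h=\Pr(B=1)$. Then $|\mathbb E[\xi\mid B]|\le2|g|$ and $|\mathbb E[\xi\mid B=0]|\le4h|g|$.*

Define $\phi(x)=\sin^K(x/K)$. The binomial theorem gives $\phi(x)=\sum_a c_ae^{\mathrm i\nu_ax}$, a finite sum with $|\nu_a|\le1$ and $\sum_a|c_a|=1$. Our potential is
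$$\Phi(x_1,\dots,x_T)=\sum_a c_a\prod_t(1+\mathrm i\nu_ax_t).$$
It is real and multi-affine, and $\Phi(0)=0$.

> **Algorithm 1: Stopped Trigonometric Potential**
>
> **Require:** a scale $H>0$.
> 1. Follow $y\mapsto H^p\Phi(y/H)$.
> 2. After observing $y_t$, stop with probability $y_t^2/(H^2+y_t^2)$, using a fresh coin. Predict zero after stopping.

Let $\tau$ be the round in which the algorithm stops. If it never stops, put $\tau=T+1$, with $g_{T+1}=y_{T+1}=0$.

**Lemma 3.** *Let $y_t=g_t+\xi_t$, with arbitrary real $g_t$ and independent, symmetric, integrable $\xi_t$. Put $V=\sum_tg_t^2$. The reward of Algorithm 1 satisfies*
$$\mathbb E[W]\ge cH^p\,\mathbb E[\phi(S_\tau/H)]-CH^p\min\big\{(\sqrt V/H)^K,\ \sqrt V/H\big\}.$$

Both lemmas are proved in Appendix A. The negative term in Lemma 3 does not involve the noise.

### 3.1 Combining Coordinates and Scales

Noise can make Algorithm 1 stop before the sum of the gradients has built up. We collect the remainder of the sum with a polynomial of degree $k$.

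> **Algorithm 2: Two-Phase Coordinate-Wise Strategy** ($p$ not an even integer)
>
> **Require:** a horizon $n\ge1$ and a guess $s\ge1$.
>
> Put $\gamma=s^{(p-k)/2}$ and $Q_t=\sum_{i\le t}\|\tilde g_i\|_p^2$. Let $\mathcal H$ consist of the scales $\gamma d^{-1/p}2^i$ for integers $0\le i\le\lceil\log_2(nd^{1/p})\rceil$. Add up the following strategies over all coordinates $j$ and all $H\in\mathcal H$.
> 1. Run Algorithm 1 at scale $H$ on coordinate $j$, until its stopping time $\tau=\tau_{j,H}$.
> 2. If $\tau<n$ and $Q_\tau\le2ns^2$, follow $\gamma^{-2}H^{p-k}k!\,e_k$ on $\tilde g_{\tau+1,j},\dots,\tilde g_{n,j}$.

For even $p$, Algorithm 2 simply follows $p!\,e_p$ in each coordinate.

**Lemma 4.** *After multiplying its predictions by a suitable factor $cn^{-p/2}$, Algorithm 2 satisfies $\mathbb E[W]\ge-\frac12$ on every instance with $n$ rounds. If $\mathbb E[Q_n]\le ns^2$, or if $p$ is even, then also*
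$$\mathbb E[W]\ge\Big(\frac{\|S_n\|_p}{C_1s^\kappa\sqrt n}\Big)^p-\frac12,$$
*where $C_1$ depends only on $p$.*

The proof is in Appendix A.1. From now on Algorithm 2 includes this normalisation.

### 3.2 A Black-Box Reduction

By Lemma 4, the wealth $1+W$ has positive expectation even if the guess $s$ is wrong. We can therefore multiply the wealths of independent copies and mix over guesses.

> **Algorithm 3: Product Reduction**
>
> **Require:** the horizon $T$.
>
> Let $I=\lceil\kappa^{-1}\log_2T\rceil$, or $I=1$ if $p$ is even. Add up the following strategies, with weights $2^{-m-i}$, over $1\le m\le T$ and $1\le i\le I$.
> 1. Put $n=\lceil T/m\rceil$ and pad the sequence to $mn$ rounds with zero gradients and zero noise. Assign each of the $n$ consecutive groups of $m$ rounds to blocks $1,\dots,m$ by an independent uniform permutation.
> 2. Run an independent copy of Algorithm 2 on each block, with guess $s=2^i$.
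> 3. In a round of block $b$, multiply the prediction of copy $b$ by $\prod_{b'\ne b}(1+W_{b'})$, where $W_{b'}$ is the current reward of copy $b'$.

**Theorem 1.** *For every $2\le p<\infty$ and every $d$, we have $\mathfrak R(T,d,\sigma)\le C\min\{T,\sigma^\kappa\sqrt T\}$. Moreover, for every $\sigma\ge1$, every instance of noise level at most $\sigma$, and every $u\in\mathbb R^d$, Algorithm 3 satisfies*
$$\mathbb E[\mathcal R_T(u)]\le1+C\|u\|_q\,\sigma^\kappa\sqrt{T\ln(e+\sigma T\|u\|_q)}.$$

The proof is in Appendix A.2.

## 4 A Lower Bound with the Same Exponent

**Theorem 2.** *Let $p>2$ not be an even integer, and let $d\ge C(\sigma T^2)^p$. For every learner, even one that knows $\sigma$, there are an instance with $\|\xi_t\|_p\le\sigma$ surely and a competitor with $\|u\|_q\le1$ such that*
$$\mathbb E[\mathcal R_T(u)]\ge c\min\big\{T,\ \sigma^\kappa\sqrt{T/\ln T}\big\}.$$

We first construct a single coordinate. A *scalar instance* is a sequence $(g_t,r_t)_{t\le T}$ of pairs of reals. Its observations are $y_t=g_t\pm r_t$, with independent fair signs. For a finitely supported signed measure $\pi$ on scalar instances, the *drift* at time $t$ is the signed measure
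$$D_t(A)=\int g_t\,\Pr\big((y_1,\dots,y_{t-1})\in A\mid g,r\big)\,d\pi(g,r).$$
Call $\pi$ *fair* if all its drifts vanish. For a probability measure, this says that $\mathbb E[g_t\mid y_1,\dots,y_{t-1}]=0$.

**Lemma 5.** *Let $p>2$ not be an even integer, and let $\sigma^\kappa\le\sqrt{T\ln T}$. There is a finitely supported fair probability measure under which $|g_t|\le T$ and $|r_t|\le1$ for all $t$, and*
$$\max_t\mathbb E|g_t|^p\le C_3\sigma^{-p},\qquad\mathbb E|S|^p\ge c\,\sigma^{-p}\big(\sigma^\kappa\sqrt{T/\ln T}\big)^p,$$
*where $C_3\ge1$ depends only on $p$.*

The construction begins with a constant gradient of random sign, which has a large sum but is predictable. We cancel its correlations of order at most $k$ with frequent small gradients, and those of order at least $K$ with rare large gradients. Both corrections have small $p$-th moment because $k<p<K$. Theorem 2 follows by drawing the $d$ coordinates independently. The details are in Appendix B.

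## 5 Motivating Examples

Take $p=3$, so that $\kappa=1/6$. The bound (1) becomes trivial once $\sigma\ge\sqrt T$. Theorem 1 gives sublinear minimax regret whenever $\sigma=o(T^3)$. Theorem 2 shows that the regret is linear once $\sigma\ge(T\ln T)^3$ and the dimension is large enough.

The second example shows that the factor $\sigma^\kappa$ is caused by the noise laws being undisclosed. It uses the standard device of unbiased estimation of polynomials under known additive noise.

**Proposition 1.** *Suppose that each provider sends $\rho_t$ together with $\tilde g_t$, and that all moments of $\rho_t$ are finite. Then, in every dimension, some learner has $\mathbb E[\mathcal R_T(u)]\le\sqrt{(p-1)T}+1$ for all $\|u\|_q\le1$.*

*Proof.* Let $F(x)=\frac\eta2\|x\|_p^2$ with $\eta=((p-1)T)^{-1/2}$. This function is $\eta(p-1)$-smooth with respect to $\|\cdot\|_p$. Hence the noiseless predictions $-\nabla F(S_{t-1})$ have regret at most
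$$\|S\|_p-F(S)+\tfrac12\eta(p-1)T\le\sqrt{(p-1)T}.$$
Choose a polynomial map $f$ with $\|f-\nabla F\|_q\le1/T$ on the ball $\|x\|_p\le T$. Put $\Xi_t=\sum_{i<t}\xi_i$. The operator $P\mapsto\mathbb E[P(\cdot+\Xi_t)]$ is the identity plus an operator that lowers degree, so it is invertible on polynomials. Let $P_t$ be the preimage of $f$, and predict $w_t=-P_t(\sum_{i<t}\tilde g_i)$. Then $\mathbb E[w_t]=-f(S_{t-1})$, and the approximation costs at most $1$ in total. $\square$

Proposition 1 applies to the instances of Theorem 2, whose noise is bounded. Bounded noise does not by itself give differential privacy. The lower bound persists if the providers also add Laplace noise of a known scale, because a learner could simulate that step. In that case $\sigma$ measures only the undisclosed part of the noise.

## 6 Conclusions

For fixed linear losses in $\ell_p$, the optimal dimension-free cost of undisclosed symmetric noise is $\sigma^\kappa$, up to a factor $O(\sqrt{\ln T})$ and until the regret becomes linear. The same exponent is attainable while adapting to the noise level and the competitor norm. We leave open the logarithmic gap in (2), the exponent for asymmetric noise, and whether $T$ can be replaced adaptively by $\sum_t\|g_t\|_p^2$.

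## A Details from Section 3

*Proof (of Lemma 2).* Given $|\xi|=r>0$, the observation equals $g+r$ or $g-r$ with equal probability. Bayes' rule gives
$$\mathbb E[\xi\mid B=0,r]=\frac{-2gr^2}{1+g^2+r^2},\qquad\mathbb E[\xi\mid B=1,r]=\frac{2gr^2}{g^2+r^2+(g^2-r^2)^2}.$$
Both are at most $2|g|$ in absolute value. Averaging over $r$ proves the first claim, and also the second when $h\ge1/2$. For $h<1/2$, use $(1-h)\mathbb E[\xi\mid B=0]=-h\,\mathbb E[\xi\mid B=1]$. $\square$

*Proof (of Lemma 3).* By scaling we may take $H=1$. Draw the stopping indicators $B_t$ in all rounds, including those after $\tau$. Given $B=(B_t)$, the observations are independent with means $\mu_t=\mathbb E[y_t\mid B_t]$. Lemma 2 gives $|\mu_t|\le3|g_t|$. Since $\tau$ is a function of $B$,
$$\mathbb E[W\mid B]=\Phi(\mu_1,\dots,\mu_\tau).$$
If $V=0$, this vanishes and the claim holds.

*Case $0<V\le1$.* Put $x=\sum_{t\le\tau}\mu_t$ and expand
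$$\prod_{t\le\tau}(1+z\mu_t)e^{-z\mu_t}=\sum_{\ell\ge0}A_\ell z^\ell,\qquad A_0=1.$$
For complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$, so the product has modulus at most $e^{9V|z|^2/2}$. Cauchy's estimate on the circle $|z|=2/\sqrt V$ gives $|A_\ell|\le e^{18}(\sqrt V/2)^\ell$. Substituting $z=\mathrm i\nu_a$ yields
$$\Phi(\mu_1,\dots,\mu_\tau)=\sum_{\ell\ge0}A_\ell\,\phi^{(\ell)}(x).$$
We have $|\phi^{(\ell)}|\le1$ for all $\ell$, and $|\phi^{(\ell)}(x)|\le C|\sin(x/K)|^{K-\ell}$ for $\ell\le K$. By Young's inequality,
$$\Phi(\mu_1,\dots,\mu_\tau)\ge\phi(x)-C\sum_{\ell=1}^KV^{\ell/2}|\sin(x/K)|^{K-\ell}\ge\tfrac12\phi(x)-CV^{K/2}.$$

It remains to replace $x$ by $S_\tau$. Let $h_t=\Pr(B_t=1)$ and $\Lambda=\sum_{t<\tau}h_t$. Lemma 2 gives $|x-S_\tau|\le(2+4\Lambda)\sqrt V$. The probability of surviving the first $n$ rounds is at most $\exp(-\sum_{t\le n}h_t)$, so $\Pr(\Lambda>\lambda)\le e^{-\lambda}$. Hence $\mathbb E|x-S_\tau|^K\le CV^{K/2}$. The claim now follows from
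$$\phi(x)\ge2^{1-K}\phi(S_\tau)-|x-S_\tau|^K.$$

*Case $V>1$.* Let $\chi_t=1/(1+y_t^2)$ and $M=\prod_{t<\tau}\chi_t^{-1/2}$. Jensen's inequality and conditional independence give
$$|\Phi(\mu_1,\dots,\mu_\tau)|\le\prod_{t\le\tau}\sqrt{1+\mu_t^2}\le(1+3\sqrt V)\,\mathbb E[M\mid B].$$
Using $1-\chi_t\le2(1-\sqrt{\chi_t})$ and telescoping,
$$\mathbb E[M\mid y]=\sum_{t\le T}(1-\chi_t)\prod_{i<t}\sqrt{\chi_i}+\prod_{i\le T}\sqrt{\chi_i}\le2.$$
Thus $\mathbb E[W]\ge-8\sqrt V$. This suffices because $\phi\le1<\sqrt V$. $\square$

### A.1 Details from Section 3.1

*Proof (of Lemma 4).* We analyse the reward before normalisation. Write $S=S_n$, let $S^j$ be its $j$-th coordinate, and let $V_j=\sum_tg_{t,j}^2$. By (3), $\sum_jV_j^{p/2}\le n^{p/2}$. For even $p$ the lemma follows directly from (5). So assume $k<p<K$.

Let $J_{j,H}$ be the indicator that the second phase starts for the pair $(j,H)$. It is determined at time $\tau=\tau_{j,H}$. Given the history up to that time, the later observations are independent with means $g_t$. Apply Lemma 3 to each first phase and (5) to each second phase. This gives
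$$\mathbb E[W]\ge c\sum_{j,H}\mathbb E[G_{j,H}]-C(L_1+L_2),$$
where
$$G_{j,H}=H^p\phi(S^j_\tau/H)+J_{j,H}\gamma^{-2}H^{p-k}(S^j-S^j_\tau)^k\ \ge0,$$
$$L_1=\sum_{j,H}H^p\min\big\{(\sqrt{V_j}/H)^K,\sqrt{V_j}/H\big\},\qquad L_2=\gamma^{-2}\sum_{j,H}H^{p-k}V_j^{k/2}\,\mathbb E[J_{j,H}].$$

*Bounding $L_1$.* Since $1<p<K$, the terms decay geometrically on both sides of $H=\sqrt{V_j}$. Hence $L_1\le C\sum_jV_j^{p/2}\le Cn^{p/2}$.

*Bounding $L_2$.* Let $N_j^2=\sum_{t:\,Q_t\le2ns^2}\tilde g_{t,j}^2$. By (3), $\|N\|_p\le s\sqrt{2n}$ surely. A union bound over the stopping coins gives $\mathbb E[J_{j,H}\mid\tilde g]\le\min\{1,N_j^2/H^2\}$. Since $0<p-k<2$,
$$\sum_HH^{p-k}\min\{1,N_j^2/H^2\}\le CN_j^{p-k}.$$
Hölder's inequality and $\gamma^2=s^{p-k}$ now give
$$L_2\le C\gamma^{-2}\,\mathbb E\sum_jV_j^{k/2}N_j^{p-k}\le C\gamma^{-2}n^{k/2}(s\sqrt n)^{p-k}=Cn^{p/2}.$$
Thus $\mathbb E[W]\ge-Cn^{p/2}$ on every instance.

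*The positive terms.* Suppose that $\mathbb E[Q_n]\le ns^2$. The event $Q_n\le2ns^2$ then has probability at least $1/2$. Fix $j$ with $|S^j|\ge d^{-1/p}$, and choose $H\in\mathcal H$ in $[\gamma|S^j|,2\gamma|S^j|]$. On this event there are two possibilities.

- If $|S^j-S^j_\tau|\ge|S^j|/2$, then $\tau<n$ and $J_{j,H}=1$. The second term of $G_{j,H}$ is at least $c\gamma^{p-k-2}|S^j|^p$.
- Otherwise $1/(4\gamma)\le|S^j_\tau|/H\le3/2$. The first term is then at least $c\gamma^{p-K}|S^j|^p$.

Both powers of $\gamma$ equal $s^{-p\kappa}$. The remaining coordinates contribute at most $1$ to $\|S\|_p^p$. Therefore
$$\mathbb E[W]\ge cs^{-p\kappa}\|S\|_p^p-Cn^{p/2}.$$
Dividing by $2Cn^{p/2}$, with $C$ large enough for both bounds, finishes the proof. $\square$

### A.2 Details from Section 3.2

*Proof (of Theorem 1).* At noise level at most $\sigma$ we have $\sum_t\mathbb E\|\tilde g_t\|_p^2\le4T\sigma^2$.

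For the minimax bound, run Algorithm 2 with $n=T$ and $s=2\sigma$, and multiply its predictions by $R=C_1s^\kappa\sqrt T$. Put $x=\|S\|_p/R$. By (4) and Lemma 4, the expected regret for $\|u\|_q\le1$ is at most $R(x-x^p+\frac12)\le\frac32R$. Predicting zero gives the alternative bound $T$.

Now consider Algorithm 3. The strategy with index $(m,i)$ has reward $\prod_b(1+W_b)-1$. Given the assignment of rounds to blocks, the factors are independent, and their means $F_b$ are at least $1/2$ by Lemma 4. The weights sum to at most one. So for every pair $(m,i)$ in use,
$$\mathbb E[W]\ge-1+2^{-m-i}\,\mathbb E\prod_bF_b\ge-1.\tag{6}$$

Choose $s=2^i\in[4\sigma,8\sigma)$, or $s=2$ if $p$ is even. Put $m=\lceil4\ln(e+sT\|u\|_q)\rceil$ and $C_2=\sqrt2(4C_1+2)$. If $\|S\|_p<C_2s^\kappa\sqrt{mT}$, the theorem follows from (4) and (6).

Otherwise $\|S\|_p\le T$ forces $m\le T$ and $s^\kappa\le T$, so the pair $(m,i)$ is in use. Since $n\le2T/m$, we also have $\|S\|_p/m\ge(4C_1+2)s^\kappa\sqrt n$. Fix a block $b$, and let $S^{(b)}$ be the sum of its gradients. Choose $z$ with $\|z\|_q=1$ and $\langle z,S\rangle=\|S\|_p$.

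- The variable $\langle z,S^{(b)}\rangle$ is a sum of $n$ independent terms in $[-1,1]$ and has mean $\|S\|_p/m$. By Chebyshev's inequality, $\|S^{(b)}\|_p\ge4C_1s^\kappa\sqrt n$ with probability at least $3/4$.
- If $p$ is not even, the variable $\sum_{t\in b}\mathbb E\|\tilde g_t\|_p^2$ has mean at most $ns^2/4$ over the assignment. It is therefore at most $ns^2$ with probability at least $3/4$.

By Lemma 4, $F_b\ge16$ with probability at least $1/2$. Hence $\mathbb E[\ln F_b]\ge\frac12\ln8>1$, and Jensen's inequality gives $\mathbb E\prod_bF_b\ge e^m$. By (6),
$$\mathbb E[W]\ge-1+e^{m/4}/s\ge-1+T\|u\|_q.$$
By (4), the expected regret in this case is at most $1$. $\square$

## B Details from Section 4

*Proof (of Lemma 5).* The construction has four steps.

*Step 1: an observation law that is affine in a parameter.* For $x\in[-1,1]$, the map $y\mapsto y-\frac x2(1-y^2)$ is an increasing bijection of $[-1,1]$. Let $U$ be uniform on $[-1,1]$, and let $Y,Y'$ be the preimages of $U,-U$. Each has density $(1+xy)/2$, and $|Y+Y'|\le|x|$.

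Let $[y]$ denote $y$ rounded away from zero to a multiple of $1/\lceil\sigma\rceil$. Set
$$g=\tfrac12([Y]+[Y']),\qquad r=\tfrac12([Y]-[Y']).$$
This random pair takes finitely many values in $[-1,1]^2$. It satisfies
$$|g|\le|x|+1/\sigma,\qquad\mathbb E[g]=c_0x,\qquad c_0=\tfrac12\int_{-1}^1y[y]\,dy\in[\tfrac13,\tfrac12].$$
The observation $g\pm r$ has the law of $[Y]$. This law is $P_0+xP_1$ for fixed signed measures $P_0,P_1$.

Apply this construction independently to the entries of $x\in[-1,1]^T$. A finitely supported signed measure $\mu$ on such vectors then induces a measure on scalar instances, with drifts
$$D_t=c_0\int x_t\bigotimes_{i<t}(P_0+x_iP_1)\,d\mu(x).\tag{7}$$
These vanish if $\int\prod_{t\in A}x_t\,d\mu=0$ for every nonempty $A\subseteq\{1,\dots,T\}$.

*Step 2: cancelling the correlations.* Put
$$\alpha=\sigma^{(K-p)/2},\qquad\beta=\sigma^{(p-k)/2},\qquad L=\lceil(p/\kappa+p+1)\log_2T\rceil,\qquad b=\frac1{2\beta\sqrt{LT}}.$$
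Then $\alpha\beta=\sigma$ and $\alpha^{p-k}=\beta^{K-p}=\sigma^{p\kappa}$. Since $\sigma^\kappa\le T$, we also have $2^{-L}\le\sigma^{-p}T^{-p-1}$.

For $\varepsilon$ uniform on $\{-1,1\}^T$, define the following sums over even $\ell$:
$$f_-(\varepsilon)=\alpha^{-k}\sum_{2\le\ell\le k}(\sigma b)^\ell e_\ell(\varepsilon),\qquad f_+(\varepsilon)=\alpha^{-k}\sigma^p\sum_{\ell\ge K}b^\ell e_\ell(\varepsilon).$$
Let $\mu$ be the sum of three parts:

1. mass $\alpha^{-k}/2$ at each of the two points $\pm(b,\dots,b)$;
2. mass $2^{-T}(1-f_-(\varepsilon))$ at each point $\varepsilon/\sigma$;
3. mass $2^{-T}\sigma^{-p}(1-f_+(\varepsilon))$ at each point $\varepsilon$.

For a set $A$ of odd size, every part integrates $\prod_{t\in A}x_t$ to zero. For even size $\ell\ge2$, the first part gives $\alpha^{-k}b^\ell$. This is cancelled by the second part if $\ell\le k$ and by the third part if $\ell\ge K$. So $\mu$ induces a fair signed measure.

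Bonami's inequality (1970) states that a polynomial $f$ of degree $\ell$ in uniform signs satisfies $\|f\|_L\le(L-1)^{\ell/2}\|f\|_2$ for $L\ge2$, where $\|f\|_L=(\mathbb E|f|^L)^{1/L}$. In particular $\|e_\ell\|_L\le(LT)^{\ell/2}$. Therefore
$$\|f_-\|_L\le\alpha^{-k}\sum_{\ell=2}^k(\alpha/2)^\ell\le\tfrac12,\qquad\|f_+\|_L\le\alpha^{-k}\sigma^p\beta^{-K}\sum_{\ell\ge K}2^{-\ell}\le\tfrac12.$$
It follows that $\mathbb E(f_\pm-1)_+\le\mathbb E|f_\pm|^L\le2^{-L}$.

Replace $1-f_\pm$ by their positive parts, and call the resulting positive measure $\mu'$. Then $\mu'-\mu$ is positive with mass at most $2^{1-L}$, and $\mu'$ has mass between $1$ and $4$. By (7), each drift $D'_t$ induced by $\mu'$ has total variation at most $2^{-L}$.

*Step 3: removing the remaining drift.* Fix $t$ and an atom $y\in[-1,1]^{t-1}$ of $D'_t$, with signed mass $a$. Consider the following random noiseless sequence.

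- In each round $i<t$, unless the sequence has ended, its gradient is $y_i$ with probability $T/(T+1)$. Otherwise its gradient is $-Ty_i$ and the sequence ends.
- In round $t$, unless the sequence has ended, its gradient is $-\operatorname{sign}(a)$.
- All other gradients are zero.

In every round other than $t$, the gradient has conditional mean zero given the past. Give the law of this sequence the weight $(1+1/T)^{t-1}|a|$. Its drift is then $-a\delta_y$ at time $t$ and zero at all other times.

Add these measures, over all $t$ and all atoms, to the measure induced by $\mu'$. The result is positive, finitely supported and fair. The added mass is at most $eT2^{-L}\le e(\sigma T)^{-p}\le1$, and the added gradients have absolute value at most $T$. Normalise by the total mass, which lies in $[1,5]$.

*Step 4: moments.* We have
$$\alpha^{-k}b^p=\sigma^{-p}\Big(\frac{\sigma^\kappa}{2\sqrt{LT}}\Big)^p\le\sigma^{-p}.\tag{8}$$
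Thus each of the three parts of $\mu'$ contributes at most $2\sigma^{-p}$ to $\int|x_t|^p\,d\mu'$. Together with $|g_t|\le|x_t|+1/\sigma$ and the mass bound in Step 3, this gives $\mathbb E|g_t|^p\le C_3\sigma^{-p}$.

Given $x=\pm(b,\dots,b)$, the sum $S$ has mean $\pm c_0Tb$. Jensen's inequality gives $\mathbb E|S|^p\ge\frac15\alpha^{-k}(Tb/3)^p$. The equality in (8) and $L\le C\ln T$ complete the proof. $\square$

*Proof (of Theorem 2).* By decreasing $\sigma$ if necessary, assume $\sigma^\kappa\le\sqrt{T\ln T}$. Call a sequence of gradients and symmetric noise laws *admissible* if $\|g_t\|_p\le1$ and $\|\xi_t\|_p\le\sigma$ surely, for all $t$. Suppose that a learner has expected regret at most $R$ on all admissible instances, for all $\|u\|_q\le1$. We bound $R$ from below.

*A bound on the predictions.* For a fixed admissible instance, let $\bar w_t=\mathbb E[w_t]$ and $Y_t=-\sum_{i\le t}\langle\bar w_i,g_i\rangle$. The vector $\bar w_t$ depends only on the first $t-1$ rounds of the instance. Replace $g_t$ by a unit vector that maximises $\langle\bar w_t,\cdot\rangle$, and replace all later gradients by zero. The regret bound at $u=0$ gives $\|\bar w_t\|_q\le R+Y_{t-1}$. On the original instance we therefore have $R+Y_t\le2(R+Y_{t-1})$, and so
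$$\sum_t\|\bar w_t\|_q\le2^TR.\tag{9}$$
The regret bound at the best competitor in the unit ball gives
$$\|S\|_p\le R+Y_T.\tag{10}$$

*A random instance.* Draw $d$ scalar instances independently from Lemma 5 and use them as coordinates, with independent noise signs. Multiply all gradients and noise by $\theta=\sigma(8C_3d)^{-1/p}$. The noise is symmetric, $\|\xi_t\|_p\le\sigma$, and $\mathbb E\|g_t\|_p^p\le1/8$. Moreover $|g_{t,j}|^p\le\delta:=(\sigma T)^p/d$. By choosing the constant in the assumption on $d$, we can make $\delta T^p$ smaller than any given constant.

Let $\mathcal E$ be the event that $\|g_t\|_p^p\le1/2$ for all $t$. Since $e^x\le1+(e-1)x$ on $[0,1]$, Chernoff's bound gives
$$\Pr(\mathcal E^c)\le T\exp\Big(\frac{(e-1)/8-1/2}{\delta}\Big)\le Te^{-1/(4\delta)}\le2^{-T}.$$
Let $\mathcal E_j$ be the same event with coordinate $j$ omitted from the norms. It contains $\mathcal E$ and does not depend on coordinate $j$. Since $\delta\le1/2$, every instance in $\mathcal E_j$ is admissible.

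*The learner gains little.* Fix the scalar instances of all coordinates other than $j$ so that $\mathcal E_j$ holds. Averaging $w_{t,j}$ over their noise and over the learner's coins gives a function of the past observations in coordinate $j$. These observations take finitely many values, and fairness gives
$$\mathbb E[\mathbf 1_{\mathcal E_j}\bar w_{t,j}g_{t,j}]=0.$$
Sum over $t$ and $j$. By Hölder's inequality and (9),
$$\big|\mathbb E[\mathbf 1_{\mathcal E}Y_T]\big|\le\mathbb E\sum_{t,j}\mathbf 1_{\mathcal E_j\setminus\mathcal E}\,|\bar w_{t,j}g_{t,j}|\le2^TR\,\Pr(\mathcal E^c)\le R.$$
With (10), this yields $\mathbb E[\mathbf 1_{\mathcal E}\|S\|_p]\le2R$.

*The competitor gains much.* By Lemma 5,
$$M:=\mathbb E\|S\|_p^p\ge c\big(\sigma^\kappa\sqrt{T/\ln T}\big)^p\ge c.$$
The variable $\|S\|_p^p$ is a sum of independent terms in $[0,T^p\delta]$, so its variance is at most $T^p\delta M$. Chebyshev's inequality gives
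$$\Pr\big(\|S\|_p^p<M/2\big)\le4T^p\delta/M\le\tfrac14.$$
Since also $\Pr(\mathcal E^c)\le1/4$, we conclude that $2R\ge\frac12(M/2)^{1/p}$. This is the claimed bound. $\square$
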